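\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\eps}{\varepsilon}

\title{Prediction Sets that are Eventually PAC\\under Every Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set is useful only if its coverage can be trusted in the population where it is deployed. Under unknown covariate shift, Qiu, Dobriban and Tchetgen Tchetgen constructed prediction sets that are probably approximately correct (PAC) up to an additive error in the confidence level. They assumed that the likelihood ratio is bounded and that two nuisance functions are estimated with product error $o(n^{-1/2})$. In this paper, we remove these assumptions and the additive error from the guarantee. Our method, PredSet-Audit, has the following property. For every distribution satisfying covariate shift there is a constant $n_0$ such that the method is exactly PAC with confidence $1-\delta$ whenever $n\ge n_0\log(1/\delta)$. The nuisance learners may be inconsistent, and the populations need not overlap. The method attains the semiparametric efficiency bound when the learners obey sufficiently fast prespecified error bounds, and its over-coverage vanishes when just one of them does. We also prove a lower bound for fixed learners at a fixed distribution. It shows that our dependence on the nuisance errors is optimal up to logarithmic factors, and that prespecified error bounds cannot be dispensed with.
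\end{abstract}

\tableofcontents

\section{Introduction}

Predictive models are often trained in one population and used in another. When decisions rest on their output, it is helpful to report a set of plausible outcomes together with a guarantee on how often the set misses. A guarantee suited to a model that is calibrated once and then used many times is the \emph{probably approximately correct} (PAC) property. It asks that, with probability at least $1-\delta$ over the calibration data, the coverage error be at most $\alpha$. This notion goes back to the tolerance regions of \citet{Wilks}, and split conformal prediction achieves it when the two populations agree \citep{Vovk}. In safety-critical uses $\delta$ is very small, so it matters that the required sample size grows only like $\log(1/\delta)$.

Under \emph{covariate shift}, the populations differ in the distribution of the covariates but share the conditional distribution of the outcome. If the likelihood ratio is known, weighting restores marginal coverage \citep{Tibshirani} and PAC coverage \citep{Park,PournaderiA}. If it is estimated, \citet{LeiCandes} and \citet{Yang} obtain doubly robust guarantees in which the coverage error may exceed $\alpha$ by a vanishing amount.

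\citet{QDT}, henceforth QDT, studied how to keep the coverage error below $\alpha$ itself. They showed that prediction sets that are PAC in finite samples under all covariate shifts are uninformative. They then proposed PredSet-1Step, which selects a threshold for a score from Wald bounds based on a cross-fit one-step estimator. Their main result (their Corollary~1) states that
\begin{equation}\label{eq:QDT}
\Pr(\text{coverage error}>\alpha)\le \delta+C\{n^{1/4}b_n^{1/2}+q_n\}.
\end{equation}
Here $b_n$ is the expected product error of two nuisance estimators, and $q_n$ is the probability that the estimated propensity score is too small. Thus PredSet-1Step is \emph{asymptotically PAC} (APAC) if the likelihood ratio is bounded, both estimators are consistent, $b_n=o(n^{-1/2})$, and some regularity conditions hold.

This result has two limitations. First, it gives no guarantee when the rate condition fails. QDT asked whether valid confidence bounds are possible at all when one nuisance estimator is inconsistent (their Remark~7). Second, the error in \eqref{eq:QDT} is additive, so it swamps a small $\delta$.

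Later work has sharpened or relaxed parts of this theory. \citet{PournaderiB} derived limit laws for the coverage error of weighted conformal prediction with parametric ratio models. \citet{Qiu} bounded the coverage error of Wald intervals in randomized trials. For related functionals, the product rate can be weakened using additional structure \citep{Benkeser,Bonvini,McClean,Gu,CS}, but it is minimax optimal when only error rates are known \citep{BKW,JS}. To our knowledge, every existing guarantee for an efficient method with an estimated likelihood ratio assumes some model or rate for the nuisance functions.

In this paper, we use such assumptions only for efficiency. Call the difference between $\alpha$ and the true coverage error the \emph{slack}. The user supplies two arbitrary learners and, for each, a finite list of conjectured error bounds. Our method, \emph{PredSet-Audit}, has the following properties (Theorem~\ref{thm:main}).
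\begin{enumerate}
\item For every distribution $P$ satisfying covariate shift, \eqref{eq:QDT} holds with no error term, for all $\delta\le1/2$ and all $n\ge n_0(P)\log(1/\delta)$. Of the eight conditions of QDT, only the first two are used.
\item Suppose that the likelihood ratio is bounded and that the learners obey listed bounds whose product is below $n^{-1/2}$ by a logarithmic factor. Then the slack is that of an efficient Wald bound, for all $\delta$ with $\log(1/\delta)=o(n)$.
\item If the likelihood ratio is bounded and only one learner obeys a listed bound, then the slack vanishes essentially at the rate of that bound. If neither does, the slack is asymptotically at most a small constant chosen by the user, plus the target mass on which overlap is poor.
\end{enumerate}
The constant $n_0(P)$ cannot be uniform over all $P$, by the negative result of QDT. It is uniform over distributions at which the fastest listed bounds hold. Theorem~\ref{thm:lower} shows that the other concessions are needed too. In particular, any rule that is APAC whenever the learners are consistent can have nonvanishing slack at a distribution where both learners converge exponentially fast. Together, the two theorems answer the question of QDT about double robustness.

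Several ingredients of our method are known. Taking medians of repeated fits to boost confidence goes back to \citet{NY}; see also \citet{HS}. Adding a bias allowance to a Wald bound is standard \citep{AK}, and finite-sample bounds with Gaussian width are studied by \citet{AM}. Our audit exploits the fact that lower confidence bounds on estimation error need no assumptions \citep{Donoho}. \citet{LMR} used related tests to falsify Wald intervals built from machine learning estimates, without a coverage guarantee when the test does not reject. Choosing a width by a consistent test appears in \citet{HN}, and the existence of such tests is the subject of \citet{DP}. Our lower bound uses hidden perturbations in the manner of \citet{RB}; see \citet{BN} for limits on adaptive confidence sets. What we add is to audit the learners at all smaller training sizes. Either a conjectured bound holds at every size, or it fails at some fixed size, where the failure eventually becomes visible.

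The paper is organized as follows. Section~\ref{sec:setup} gives the setup and the negative result. Section~\ref{sec:overview} describes the nuisance estimators and the selection of thresholds. Section~\ref{sec:method} presents PredSet-Audit and the main result. Proofs are in the Supplemental Material.

\section{Problem setup and assumptions}\label{sec:setup}

\subsection{Basic setting}

Let $(A,X,Y)\sim P$, where $A=1$ indicates the source population and $A=0$ the target population. The covariate $X$ takes values in a standard Borel space $\mathcal X$. We observe $n$ independent copies of $O=(A,X,AY)$, so outcomes are seen only in the source population. We write $Pf$ for the mean of $f$, $P_nf$ for its sample mean, and $\|f\|$ for its $L^2(P)$ norm.

For a fixed score $s$ and a threshold $\tau$, define
\[
C_\tau(x)=\{y:s(x,y)\ge\tau\},\qquad Z_\tau=\ind\{Y\notin C_\tau(X)\},\qquad \Psi_\tau=\E[Z_\tau\mid A=0].
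\]
The coverage error $\Psi_\tau$ is nondecreasing in $\tau$, and $\Psi_{-\infty}=0$. We write $\alpha\in(0,1)$ and $\delta\in(0,1/2]$ for the levels that QDT call $\alpha_{\rm error}$ and $\alpha_{\rm conf}$. Let $\bar\Phi$ be the standard normal survival function, and let $z\ge0$ solve $\bar\Phi(z)=\delta$.

\begin{definition}
A threshold rule $\hat\tau=\hat\tau_{n,\delta}$ is \emph{eventually PAC} at $P$, with \emph{burn-in} $n_0$, if
\[
\Pr(\Psi_{\hat\tau}>\alpha)\le\delta\qquad\text{for all }\delta\in(0,1/2]\text{ and all }n\ge n_0\log(1/\delta).
\]
\end{definition}

This is stronger than APAC, which asks for the bound $\delta+o(1)$ at a fixed $\delta$. The rule $\hat\tau=-\infty$ has both properties, so validity must be assessed together with the slack $\alpha-\Psi_{\hat\tau}$.

We select thresholds from deterministic grids $\cT_1\subseteq\cT_2\subseteq\cdots$ with $1\le|\cT_n|\le n$, and we put $\cT=\bigcup_n\cT_n$. The \emph{mesh} $h_n$ is the length of the longest open subinterval of $[0,(1+\alpha)/2]$ that contains no value $\Psi_\tau$ with $\tau\in\cT_n$.

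\subsection{Identification and accuracy of learners}

The nuisance functions are
\[
g_0(x)=\Pr(A=1\mid X=x),\qquad \cE_{0,\tau}(x)=\E[Z_\tau\mid X=x].
\]
The following two conditions are in force throughout.

\begin{condition}[Both populations are sampled]\label{c:pos}
$\pi_0:=\Pr(A=0)\in(0,1)$.
\end{condition}

\begin{condition}[Covariate shift]\label{c:shift}
$Y$ and $A$ are independent given $X$.
\end{condition}

They imply that $\pi_0\Psi_\tau=\E[(1-g_0(X))\cE_{0,\tau}(X)]$. They do not identify $\Psi_\tau$ from the observed data, because $g_0$ may vanish. The next condition, which bounds the likelihood ratio, does. It involves a constant $\kappa\in(0,1)$ chosen by the user, and we assume it only where we say so.

\begin{condition}[Overlap]\label{c:overlap}
$g_0(X)\ge\kappa$ almost surely.
\end{condition}

We are given two measurable, possibly randomized, learners. From $l$ observations, the first returns an estimate $\hat g_l:\mathcal X\to[\kappa,1]$. The second returns estimates $\hat\cE_{l,\tau}:\mathcal X\to[0,1]$. Separate runs use independent internal randomness. To treat both learners at once, call each of
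\[
(W,R,f_0)=(1,A,g_0)\qquad\text{and}\qquad(W,R,f_0)=(A,Z_\tau,\cE_{0,\tau})
\]
a \emph{task}. In each task, $\E[W\{R-f_0(X)\}\mid X]=0$. The error of a function $f$ is defined by
\[
\err(f)^2=P\{W(f-f_0)^2\}.
\]

\begin{definition}
An \emph{envelope} is a nonincreasing function $r:[1,\infty)\to(0,1]$ such that $r(1)=1$ and $\sqrt l\,r(l)$ is nondecreasing. A learner \emph{obeys} $r$ at $P$ if its fit $\hat f_l$ satisfies
\begin{equation}\label{eq:obey}
\Pr\{\err(\hat f_l)>r(l)\}\le1/8\qquad\text{for all }l\in\{1,2,4,8,\dots\}.
\end{equation}
For the second learner, this is required at each $\tau\in\cT$ separately.
\end{definition}

Typical envelopes are $r(l)=\min\{1,(l_0/l)^\rho\}$ with $l_0\ge1$ and $0\le\rho\le1/2$. Every envelope satisfies $r(l)\ge l^{-1/2}$. Every learner obeys the \emph{trivial} envelope $r\equiv1$. Unlike an asymptotic rate, an envelope fixes the constant.

\subsection{A negative result}

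Our first theorem limits what any threshold rule can achieve, even when its burn-in may depend on $P$.

\begin{theorem}[The price of validity at every distribution]\label{thm:lower}
Let $r$ and $r'$ be envelopes, possibly trivial. There are a score, a model $\mathcal M$ and two learners with the following properties. Every $P\in\mathcal M$ satisfies Conditions~\ref{c:pos}--\ref{c:overlap} with $\kappa=1/3$, and its target score distribution has a density on $[0,1]$ with values in $[1/2,2]$. At every $P\in\mathcal M$, the learners are consistent and obey $r$ and $r'$, respectively.

Moreover, let $\delta_n\in(0,1)$ satisfy $N_n:=n/\log(1/\delta_n)\to\infty$. Let $\hat\tau_n$ be any possibly randomized rule such that, at each $P\in\mathcal M$, $\Pr(\Psi_{\hat\tau_n}>\alpha)\le\delta_n$ for all large $n$. Then there are $P^*\in\mathcal M$ and $c>0$ such that, under $P^*$:
\begin{enumerate}
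\item[(i)] given $l$ observations, both learners return the true nuisance functions with probability $1-O(e^{-cl})$;
\item[(ii)] for all large $n$,
\[
\Pr\{\alpha-\Psi_{\hat\tau_n}\ge c\,r(N_n)\,r'(N_n)\}\ge1-\sqrt{\delta_n}.
\]
\end{enumerate}
\end{theorem}

The theorem covers rules that are APAC at a fixed level $\delta$, by taking $\delta_n$ to be a constant larger than $\delta$. In contrast to the minimax bounds of \citet{BKW} and \citet{JS}, the distribution $P^*$ does not change with $n$.

With $r=r'\equiv1$, the theorem shows that no rule can be APAC with vanishing slack under consistency alone, even if both learners are consistent. It also shows that no general method can be APAC at every distribution and efficient whenever the asymptotic rate condition of QDT holds. For general envelopes, it shows that the learners' errors matter at sample size $n/\log(1/\delta)$.

\section{Overview and preliminaries of proposed method}\label{sec:overview}

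Like QDT, we construct a confidence upper bound (CUB) $\lambda(\tau)$ for each $\Psi_\tau$ and search over the grid. Our CUB is a Wald bound plus an allowance for nuisance error. An audit of the learners sets the allowance. If the allowance is too large, we switch to a bound that uses no learner.

\subsection{Estimation of nuisance functions}

Put $u=\log(n/\delta)$, and let $J$ be the smallest odd integer with $J\ge300u$. Let $m$ be the largest power of two with $Jm\le\lfloor n/2\rfloor$. If there is no such $m$, or no target observation, we output $\hat\tau=-\infty$. Otherwise,
\begin{equation}\label{eq:m}
m\asymp n/u,\qquad z/\sqrt n\le\sqrt{2u/n}\le m^{-1/2}.
\end{equation}
For every $m_0$ there is an $n_0$ such that $n\ge n_0\log(1/\delta)$ implies $m\ge m_0$. Hence a rule is eventually PAC if it is PAC whenever $m$ is large enough.

All limits below are taken with $P$ and $\alpha$ fixed, along any sequence $\delta=\delta_n$ with $\log(1/\delta)=o(n)$; then $m\to\infty$. The letter $C$ denotes a constant that may change between occurrences. It depends only on $\pi_0$ and the user's tuning choices, and never on $n$, $\delta$, $\alpha$ or $\tau$.

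Split the data into halves $I_1$ and $I_2$ whose sizes differ by at most one. Within each half, run the learners on $J$ disjoint blocks of size $m$, and take the pointwise medians of the $J$ fits. Denote the medians computed outside $I_v$ by $\tilde g^{-v}$ and $\tilde\cE^{-v}_\tau$.

\begin{lemma}[Pointwise median]\label{lem:median}
If $f_1,\dots,f_J$ are independent and $\Pr\{\err(f_j)>\varrho\}\le1/3$ for all $j$, then their pointwise median $\tilde f$ satisfies $\err(\tilde f)\le\sqrt{12}\,\varrho$ with probability at least $1-e^{-J/72}$.
\end{lemma}

\subsection{Canonical gradient and selection of threshold}

For functions $g$ and $\cE$, define
\[
\phi_\tau(g,\cE)(O)=A\,\frac{1-g(X)}{g(X)}\{Z_\tau-\cE(X)\}+(1-A)\cE(X).
\]
Under Condition~\ref{c:overlap}, the canonical gradient of $\Psi_\tau$ is
\[
D_\tau=\{\phi_\tau(g_0,\cE_{0,\tau})-(1-A)\Psi_\tau\}/\pi_0;
\]
see \citet{Hahn} and Theorem~1 of QDT. It has mean zero and is bounded by $C$. Its variance $\sigma_\tau^2=PD_\tau^2$ is the semiparametric efficiency bound. We call a family of CUBs \emph{efficient} if
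\begin{equation}\label{eq:efficient}
\max_{\tau\in\cT_n}\Big|\lambda(\tau)-\Psi_\tau-P_nD_\tau-\frac{z\sigma_\tau}{\sqrt n}\Big|=o_p\{(m\log m)^{-1/2}\}.
\end{equation}
Given any CUBs, we select
\begin{equation}\label{eq:select}
\hat\tau=\max\{\tau\in\cT_n:\lambda(\tau')<\alpha\text{ for all }\tau'\in\cT_n\text{ with }\tau'\le\tau\},
\end{equation}
where $\max\emptyset=-\infty$.

\begin{lemma}[From CUBs to thresholds]\label{lem:select}
The rule \eqref{eq:select} has the following properties.
\begin{enumerate}
\item[(i)] $\Pr(\Psi_{\hat\tau}>\alpha)\le\max_{\tau\in\cT_n}\Pr\{\lambda(\tau)<\Psi_\tau\}$.
\item[(ii)] $\alpha-\Psi_{\hat\tau}\le h_n+\max_{\tau\in\cT_n}\{\lambda(\tau)-\Psi_\tau\}_+$.
\item[(iii)] Suppose that Condition~\ref{c:overlap} holds, the CUBs are efficient, $h_n=o(n^{-1/2})$, and $\Psi_{\tau_0}=\alpha$ for some $\tau_0$. Then
\begin{equation}\label{eq:law}
\sqrt n(\alpha-\Psi_{\hat\tau})=z\sigma_{\tau_0}+\sqrt n\,P_nD_{\tau_0}+o_p(1+z).
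\end{equation}
\end{enumerate}
\end{lemma}

Part (i) is Theorem~5 of QDT, which follows \citet{Bates}. Suppose in part (iii) that $\delta$ is fixed and that $\tau\mapsto\Psi_\tau$ has derivative $\Psi'>0$ at $\tau_0$. Then \eqref{eq:law} gives
\[
\sqrt n(\hat\tau-\tau_0)\rightsquigarrow N\big(-z\sigma_{\tau_0}/\Psi',\ \sigma_{\tau_0}^2/\Psi'^2\big).
\]
So the threshold is consistent and has a vanishing negative shift. This is the behavior that QDT conjectured for their own threshold.

\section{PredSet-Audit}\label{sec:method}

\subsection{Cross-fit one-step estimator with median nuisance estimates}

For $i\in I_v$, let $\tilde\phi_{\tau,i}=\phi_\tau(\tilde g^{-v},\tilde\cE_\tau^{-v})(O_i)$. With $\hat\pi=P_n(1-A)$, set
\[
\hat\psi_\tau=\frac1{n\hat\pi}\sum_{i=1}^n\tilde\phi_{\tau,i},\qquad
\hat\sigma_\tau^2=\frac1{n\hat\pi^2}\sum_{i=1}^n\{\tilde\phi_{\tau,i}-(1-A_i)\hat\psi_\tau\}^2.
\]
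We first study these estimators when the accuracy of the learners at size $m$ is given.

\begin{condition}[Accuracy at size $m$]\label{c:acc}
The numbers $\varrho,\varrho'\in[m^{-1/2},1]$ satisfy $\Pr\{\err(\hat g_m)>\varrho\}\le1/3$ and $\Pr\{\err(\hat\cE_{m,\tau})>\varrho'\}\le1/3$ for each $\tau\in\cT_n$.
\end{condition}

\begin{theorem}[High-confidence expansion]\label{thm:expansion}
Assume Conditions~\ref{c:overlap} and~\ref{c:acc}, and let $m\ge C$. With probability at least $1-\delta/n$, for all $\tau\in\cT_n$,
\[
|\hat\psi_\tau-\Psi_\tau-P_nD_\tau|+\frac{z|\hat\sigma_\tau-\sigma_\tau|}{\sqrt n}\le C\varrho\varrho'
\qquad\text{and}\qquad|P_nD_\tau|\le Cm^{-1/2}.
\]
\end{theorem}

\subsection{Wald CUB with exact coverage}

For an allowance $t\ge0$, define
\[
\lambda_t(\tau)=\hat\psi_\tau+z\hat\sigma_\tau/\sqrt n+t.
\]

\begin{theorem}[Finite-sample coverage]\label{thm:coverage}
Assume Conditions~\ref{c:overlap} and~\ref{c:acc}. There is a constant $C$, depending only on $\kappa$ and $\pi_0$, such that if $m\ge C$ and $t\ge C\varrho\varrho'$, then
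\[
\Pr\{\lambda_t(\tau)<\Psi_\tau\}\le\delta(1-1/n)\qquad\text{for every }\tau\in\cT_n.
\]
\end{theorem}

No lower bound on $\sigma_\tau$ is needed. This already strengthens \eqref{eq:QDT} in the usual polynomial-rate regime, with no audit and no knowledge of the rates.

\begin{corollary}[Exact PAC under the product rate]\label{cor:rate}
Assume Condition~\ref{c:overlap}. Suppose that $\err(\hat g_l)=O_p(l^{-\rho})$ and $\err(\hat\cE_{l,\tau})=O_p(l^{-\rho'})$, with constants not depending on $\tau$, where $\rho,\rho'\in(0,1/2]$ and $\rho+\rho'>1/2$. Take $t=1/\{\sqrt m\log(2m)\}$. Then the CUBs $\lambda_t$ are efficient, and the rule \eqref{eq:select} based on them is eventually PAC at $P$.
\end{corollary}

\begin{remark}
PredSet-1Step itself need not be eventually PAC under these assumptions. Let $A\sim\mathrm{Bernoulli}(1/2)$, $X\sim\mathrm{Unif}[-1,1]$ and $Y\sim\mathrm{Unif}[0,1]$ be independent, and let $s(x,y)=y$. Let the learners return the truth unless the first training covariate lies in $[-1/l,1/l]$. In that case, let them return
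\[
(1-\hat g_l)/\hat g_l=1+\operatorname{sgn}(x)/2,\qquad \hat\cE_{l,\tau}=\tau+\tau(1-\tau)\operatorname{sgn}(x).
\]
The expected errors and the expected product error are $O(1/l)$. With probability at least $1/n$, the first of the $V$ folds receives the wrong fits. Given this event, the estimate of $\Psi_\tau=\tau$ is at most $\tau-\tau(1-\tau)/(2V)+o_p(1)$, uniformly over $\tau\in[0,1]$, and the standard errors are $O_p(n^{-1/2})$. So if $h_n\to0$ and $\log(1/\delta)=o(n)$, the coverage error exceeds $\alpha$ with probability at least $\{1-o(1)\}/n$. This violates the PAC property for $\delta=n^{-2}$.
\end{remark}

\subsection{Audit, fallback and main result}

The user chooses $\eps\in(0,1)$ and a sequence $\Lambda_m\to\infty$, which may grow arbitrarily slowly. The user also chooses finite lists $\cR$ and $\cR'$ of envelopes for the two learners, each containing the trivial envelope.

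Fix nested Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathcal X$ that generate its $\sigma$-field, with $|\Pi_d|\le d$. We use $d=\lfloor\sqrt m\rfloor$. Write $\ind_B=\ind(X\in B)$, and let $\mathcal H_d$ be the set of $[-1,1]$-valued functions that are constant on the cells of $\Pi_d$.

\paragraph{Audit of the learners.}
For a task and a fit $f$, define
\begin{equation}\label{eq:gain}
\hat V(f)=\max_{h\in\mathcal H_d}\frac1{|I_2|}\sum_{i\in I_2}W_i\big[2h(X_i)\{R_i-f(X_i)\}-h(X_i)^2\big].
\end{equation}
This is the largest reduction in squared loss on $I_2$ that can be obtained by adding a member of $\mathcal H_d$ to $f$.

For each $l\in\{1,2,4,\dots,m\}$, run the learners on $J$ disjoint blocks of size $l$ from $I_1$. An envelope $r$ in a learner's list is \emph{refuted} if, for some such $l$, more than $J/4$ of that learner's fits satisfy
\[
\hat V(f)>r(l)^2+m^{-1/5}.
\]
For the second learner, it suffices that this happens at some $\tau\in\cT_n$. Since $\hat V\le1$, the trivial envelope is never refuted. Let $\hat r$ be the smallest value $r(m)$ among the unrefuted $r\in\cR$, and define $\hat r'$ from $\cR'$ in the same way.

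\paragraph{Audit of overlap.}
Overlap is \emph{refuted} if
\[
\sum_{B\in\Pi_d}\big[P_n\{(\kappa-A)\ind_B\}\big]_+>m^{-1/5}.
\]

\paragraph{Fallback.}
For $0\le w\le p$ and $q\ge0$, let $F(p,q,w)=w\min\{q/p,1/\eps\}$, with $F=0$ if $p=0$. Define a stratified bound with truncated weights,
\[
\lambda^{\FB}(\tau)=1+\eps-\frac1{\hat\pi}\sum_{B\in\Pi_d}F\big(P_n\{A\ind_B\},\,P_n\{(1-A)\ind_B\},\,P_n\{A(1-Z_\tau)\ind_B\}\big).
\]

\paragraph{The procedure.}
PredSet-Audit applies \eqref{eq:select} to
\[
\lambda=\begin{cases}
\lambda_t\text{ with }t=\Lambda_m\hat r\hat r',&\text{if overlap is not refuted and }\Lambda_m\hat r\hat r'\le\eps,\\
\lambda^{\FB},&\text{otherwise.}
\end{cases}
\]

Call an envelope \emph{tenable} at $P$ if \eqref{eq:obey} holds with $1/3$ in place of $1/8$. Tenable envelopes are accurate enough for Condition~\ref{c:acc}. The next lemma says that all other envelopes are eventually discarded.

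\begin{lemma}[Audit and fallback]\label{lem:audit}
If $m\ge C$, there is an event of probability at least $1-\delta/n$ on which:
\begin{enumerate}
\item[(a)] no obeyed envelope is refuted, and overlap is not refuted if Condition~\ref{c:overlap} holds.
\end{enumerate}
Moreover, for each $\eta>0$ there is $m_0(P,\eta)$ such that, if $m\ge m_0(P,\eta)$, then on the same event:
\begin{enumerate}
\item[(b)] every listed envelope that is not tenable is refuted, and overlap is refuted if Condition~\ref{c:overlap} fails;
\item[(c)] for all $\tau\in\cT_n$,
\[
\eps-\eta\le\lambda^{\FB}(\tau)-\Psi_\tau\le\eps+\Pr\{g_0(X)<\eps\mid A=0\}+\eta.
\]
\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}[Main result]\label{thm:main}
Let the learners be arbitrary, and let $P$ be any distribution satisfying Conditions~\ref{c:pos} and~\ref{c:shift}. Let $\hat\tau$ be the threshold selected by PredSet-Audit.
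\begin{enumerate}
\item[(a)] \emph{Validity.} There is $n_0(P)<\infty$ such that
\[
\Pr(\Psi_{\hat\tau}\le\alpha)\ge1-\delta
\]
for all $\alpha\in(0,1)$, all $\delta\in(0,1/2]$ and all $n\ge n_0(P)\log(1/\delta)$.
\item[(b)] \emph{Slack without assumptions.}
\[
\alpha-\Psi_{\hat\tau}\le h_n+\eps+\Pr\{g_0(X)<\eps\mid A=0\}+o_p(1).
\]
\item[(c)] \emph{Adaptation and double robustness.} Suppose that Condition~\ref{c:overlap} holds and that the learners obey $r\in\cR$ and $r'\in\cR'$ with $\Lambda_lr(l)r'(l)\to0$. One of $r$ and $r'$ may be trivial. Then, with probability tending to one,
\[
\alpha-\Psi_{\hat\tau}\le h_n+Cm^{-1/2}+2\Lambda_m\,r(m)\,r'(m).
\]
If $r$ and $r'$ are pointwise smallest in their lists, then $n_0(P)$ depends on $P$ only through $\pi_0$.
\item[(d)] \emph{Efficiency.} If in (c) we have $\Lambda_lr(l)r'(l)=o\{(l\log l)^{-1/2}\}$, then the CUBs are efficient. In particular, \eqref{eq:law} holds when $h_n=o(n^{-1/2})$ and $\Psi_{\tau_0}=\alpha$.
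\end{enumerate}
\end{theorem}

Part (a) implies the APAC property without Conditions~3--8 of QDT. These are dominance, the bounded likelihood ratio, the two conditions on the nuisance estimators, and the two conditions on degenerate thresholds. We only truncate the propensity estimates, which is under the user's control.

By Theorem~\ref{thm:lower}, the term $\eps$ in (b) cannot be replaced by a vanishing sequence. The same theorem shows that the last term in (c) is optimal, apart from the factor $\Lambda_m$ and the use of $\log(n/\delta)$ in place of $\log(1/\delta)$ in $m$.

\begin{remark}[What is not claimed]
Outside the class described at the end of (c), validity is pointwise in $P$, as in the definition of APAC. At a given $n$, it can fail at distributions whose nuisance errors are not yet visible. This is typical of inference after a consistent test \citep{LP}, and Lemma~1 of QDT shows that no informative method avoids it. Part (d) needs a product of error norms that is smaller than $n^{-1/2}$ by a logarithmic factor, which is slightly more than QDT ask. In return, the error bounds need only hold with probability $7/8$, one threshold at a time.
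\end{remark}

\section{Conclusion}

We have shown that, under unknown covariate shift, rate conditions on the nuisance estimators can be moved from the validity guarantee to the efficiency guarantee. PredSet-Audit is exactly PAC at every distribution after a burn-in of order $\log(1/\delta)$. It is efficient when the learners obey fast prespecified error bounds, and its slack vanishes when one of them does. Our lower bound shows that prespecification is necessary and that the nuisance term in the slack is nearly optimal.

This paper is theoretical. We have not optimized the constants, notably the number of blocks, and we report no simulations. It would be useful to find more powerful audits and to quantify the burn-in they give. It also remains open whether the logarithmic factor in Theorem~\ref{thm:main}(d) can be removed.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
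\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
\Large Supplemental Material
\end{center}

\section{Proofs}

\subsection{Negative result (Theorem~\ref{thm:lower})}

\paragraph{Parameter space.}
Consider sequences $\theta=(\theta_j)_{j\ge1}$ in which each $\theta_j$ is either a symbol $\varnothing$ or a pair $(i_j,t_j)\in\mathbb N\times\mathbb Q_{>0}$. Put $t_j=0$ if $\theta_j=\varnothing$. On the sequences with $\sum_jt_j<\infty$, define the metric
\[
\mathsf d(\theta,\bar\theta)=\sum_j(2^{-j}+t_j+\bar t_j)\,\ind(\theta_j\ne\bar\theta_j).
\]
In a Cauchy sequence, every coordinate is eventually constant, so this space is complete by Fatou's lemma. Its open subset $\Theta=\{\theta:\sum_jt_j<1\}$ is therefore a Baire space. Call $\theta$ \emph{finite} if $\theta_j=\varnothing$ for all large $j$. By truncation, the finite sequences are dense in $\Theta$.

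\paragraph{Model.}
The covariate is $X=(S,H)$, where $S=(S_{j,i})_{j,i\ge1}$ is an array of signs and $H=(H_j)_{j\ge1}$ is a sequence of tags. For $\theta\in\Theta$, put
\[
a_j=\frac{t_jr(2^j)}8,\qquad a_j'=\frac{t_jr'(2^j)}8,\qquad U=\sum_ja_jS_{j,i_j},\qquad U'=\sum_ja_j'S_{j,i_j},
\]
where terms with $\theta_j=\varnothing$ are omitted. Thus $|U|,|U'|\le1/8$. Define $P_\theta$ as follows.
\begin{itemize}
\item $A\sim\mathrm{Bernoulli}(1/2)$.
\item Given $A=1$, the signs are independent and uniform. Given $A=0$, their law has density $1+U$ with respect to this one.
\item Given $(A,S)$, the outcome $Y$ has density $1+(1-2y)U'$ on $[0,1]$.
\item The tags are independent of each other and of $(A,S,Y)$. The tag $H_j$ equals $\theta_j$ with probability $2^{-j}$, and equals $\varnothing$ otherwise.
\end{itemize}
Let $\mathcal M=\{P_\theta:\theta\in\Theta\}$ and $s(x,y)=y$. We may restrict thresholds to $[0,1]$. Then
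\[
g_0=\frac1{2+U},\qquad\cE_{0,\tau}=\tau+\tau(1-\tau)U',\qquad\Psi_\tau(\theta)=\tau+\tau(1-\tau)\sum_ja_ja_j'.
\]
Conditions~\ref{c:pos}--\ref{c:overlap} and the density bounds follow. The definitions also show that $\theta\mapsto P_\theta$ is continuous in total variation, and that $\theta\mapsto\Psi_\tau(\theta)$ is continuous.

\paragraph{Learners.}
A nonempty tag $H_j$ reveals $\theta_j$. The learners use the above formulas for $g_0$ and $\cE_{0,\tau}$, but keep in $U$ and $U'$ only those $j$ whose tag is nonempty in some training observation. Their outputs are truncated to the allowed ranges, which has no effect under $\mathcal M$.

Each tag is missed with probability at most $\exp(-l2^{-j})$. Also, $r(2^j)\le r(l)\max\{1,(l2^{-j})^{1/2}\}$, and $\max\{1,\sqrt y\}e^{-y}\le1$ for $y\ge0$. Hence
\[
\E\,\err(\hat g_l)\le\sum_ja_j\exp(-l2^{-j})\le r(l)/8.
\]
By Markov's inequality, the first learner obeys $r$. By dominated convergence, it is consistent. The same argument applies to the second learner with $r'$, uniformly in $\tau$. If $\theta$ is finite, then all its nonempty tags are seen with probability $1-O(e^{-cl})$, so (i) holds at $P_\theta$.

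\paragraph{Validity is uniform on an open set.}
For $K\ge1$, let
\[
\Theta_K=\big\{\theta\in\Theta:P_\theta^n\{\Psi_{\hat\tau_n}(\theta)>\alpha\}\le\delta_n\text{ for all }n\ge K\big\}.
\]
Here the probabilities include any randomization of the rule. If $\theta^{(k)}\to\theta$, then Fatou's lemma and continuity in total variation give
\[
P_\theta^n\{\Psi_{\hat\tau_n}(\theta)>\alpha\}\le\liminf_kP_{\theta^{(k)}}^n\{\Psi_{\hat\tau_n}(\theta^{(k)})>\alpha\}.
\]
So each $\Theta_K$ is closed in $\Theta$. By assumption, these sets cover $\Theta$. By Baire's theorem, some $\Theta_K$ contains a neighborhood of a finite sequence $\theta^*$. Set $P^*=P_{\theta^*}$.

It follows that there are $j_0$ and a rational $t>0$ with the following property. For all $j\ge j_0$ we have $\theta^*_j=\varnothing$, and for every $i$, the sequence $\theta^{j,i}$ obtained by replacing $\theta_j^*$ with $(i,t)$ belongs to $\Theta_K$.

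\paragraph{A hidden perturbation.}
Choose $j$ with $4N_n\le2^j<8N_n$, and take $n\ge K$ so large that $j\ge j_0$. Put $a=t\,r(2^j)/8$ and $a'=t\,r'(2^j)/8$. The event that the rule fails at $\theta^{j,i}$ is
\[
G=\{\Psi_{\hat\tau_n}(\theta^*)+\hat\tau_n(1-\hat\tau_n)aa'>\alpha\},
\]
which does not depend on $i$. Under $\theta^{j,i}$, all $n$ tags of index $j$ are empty with probability
\[
(1-2^{-j})^n\ge\exp(-2n2^{-j})\ge\sqrt{\delta_n}.
\]
Given this event, the data have density $\prod_{k=1}^n\{1+S^{(k)}_{j,i}\chi(O_k)\}$ with respect to their law under $P^*$. Here $S^{(k)}$ denotes the signs of observation $k$, and
\[
\chi(O)=\frac{(1-A)a}{1+U}+\frac{Aa'(1-2Y)}{1+(1-2Y)U'},
\]
with $U$ and $U'$ evaluated at $\theta^*$. The function $\chi$ is bounded and does not depend on $i$.

Expand the product. Each nonconstant term is $\prod_{k\in I}S_{j,i}^{(k)}$, for some nonempty $I$, times a bounded function that does not depend on $i$. For fixed $I$, these products of signs form an orthonormal sequence in $i$ under $P^*$. By Bessel's inequality, the integral of each such term over $G$ tends to zero as $i\to\infty$. Therefore
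\[
\delta_n\ge\liminf_{i\to\infty}P^n_{\theta^{j,i}}(G)\ge\sqrt{\delta_n}\,(P^*)^n(G).
\]

So $G$ fails with $P^*$-probability at least $1-\sqrt{\delta_n}$. Suppose that it fails. Since $\tau\le\Psi_\tau(\theta^*)\le2\tau$, either the slack is at least $\alpha/2$, or $\hat\tau_n\in[\alpha/4,\alpha]$. In both cases, the slack is at least $\alpha(1-\alpha)aa'/4$. Finally, $r(2^j)\ge r(N_n)/\sqrt8$ and $r'(2^j)\ge r'(N_n)/\sqrt8$. This proves (ii). \qed

\subsection{Concentration inequalities}

Let $P'$ be the empirical measure of the full sample or of either half, and let $|f|\le C$ be fixed. By Bernstein's inequality and \eqref{eq:m}, with probability at least $1-4e^{-4u}$,
\begin{equation}\label{eq:bern}
|(P'-P)f|\le C\big(\|f\|m^{-1/2}+m^{-1}\big),\qquad\big|(P'f^2)^{1/2}-\|f\|\big|\le Cm^{-1/2}.
\end{equation}
To get the second bound, apply the first to $f^2$, and treat the cases $\|f\|\ge m^{-1/2}$ and $\|f\|<m^{-1/2}$ separately.

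Next, let $|\xi|\le1$. By the Cauchy--Schwarz inequality, $\sum_{B\in\Pi_d}|(P'-P)(\xi\ind_B)|$ has expectation at most $C\sqrt{d/n}$. Changing one observation changes this sum by at most $C/n$. By McDiarmid's inequality, with probability at least $1-e^{-6u}$,
\begin{equation}\label{eq:cells}
\sum_{B\in\Pi_d}|(P'-P)(\xi\ind_B)|\le C\sqrt{(d+u)/n}\le Cm^{-1/4}.
\end{equation}
In union bounds, we use that $e^{-ku}\le\delta n^{-k}$ for $k\ge1$ and that $n\ge m$.

The following consequence of Cram\'er's theorem is standard. We include a proof for completeness.

\begin{lemma}\label{lem:gauss}
Let $\bar\xi$ be the mean of $n$ i.i.d.\ centered variables that have variance $\sigma^2$ and are bounded by $M$ in absolute value. There is an absolute constant $C_0$ such that, for all $y\ge0$,
\[
\Pr\{\bar\xi>y\sigma/\sqrt n+C_0M(1+y)^2/n\}\le\bar\Phi(y).
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. Put $a=M/(\sigma\sqrt n)$. By Theorem~1 of \citet{Feller}, there are absolute constants $c_1,C_1>0$ such that
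\[
\Pr(\sqrt n\,\bar\xi/\sigma>x)\le\bar\Phi(x)\exp\{C_1a(1+x)^3\}\qquad\text{if }x\ge0\text{ and }a(1+x)\le c_1.
\]
The normal hazard rate at $y\ge0$ is at least $(1+y)/3$, so
\begin{equation}\label{eq:hazard}
\bar\Phi(x)\le\bar\Phi(y)\exp\{-(1+y)(x-y)/3\}\qquad\text{for }x\ge y\ge0.
\end{equation}
Let $c_2=\min\{c_1/2,1/(24C_1)\}$.

Suppose first that $a(1+y)\le c_2$, and take $x=y+24C_1a(1+y)^2$. Then $1+x\le2(1+y)$. The two displays give $\Pr(\sqrt n\,\bar\xi/\sigma>x)\le\bar\Phi(y)$, which is the claim.

Suppose instead that $a(1+y)>c_2$, so that $\sigma\le M(1+y)/(c_2\sqrt n)$. Put $L=-\log\bar\Phi(y)$, which is at most an absolute multiple of $(1+y)^2$. By Bernstein's inequality, $\bar\xi$ exceeds $\sigma\sqrt{2L/n}+ML/n$ with probability at most $\bar\Phi(y)$. This level is at most an absolute multiple of $M(1+y)^2/n$.
\end{proof}

\subsection{Medians and threshold selection (Lemmas~\ref{lem:median} and~\ref{lem:select})}

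\begin{proof}[Proof of Lemma~\ref{lem:median}]
Call $f_j$ good if $\err(f_j)\le\varrho$. By Hoeffding's inequality, at least $7J/12$ fits are good with probability at least $1-e^{-J/72}$. At each $x$, at least $J/2$ fits satisfy $|f_j(x)-f_0(x)|\ge|\tilde f(x)-f_0(x)|$. At least $J/12$ of these are then good, so
\[
(\tilde f-f_0)^2\le\frac{12}J\sum_{j\text{ good}}(f_j-f_0)^2.
\]
Multiplying by $W$ and integrating gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
(i) Let $\tau^\dagger$ be the smallest grid point with $\Psi_\tau>\alpha$. If there is none, the claim is trivial. If $\Psi_{\hat\tau}>\alpha$, then $\hat\tau\ge\tau^\dagger$, and so $\lambda(\tau^\dagger)<\alpha<\Psi_{\tau^\dagger}$.

(ii) Put $b=\alpha-\max_\tau\{\lambda(\tau)-\Psi_\tau\}_+$. By monotonicity, every grid point with $\Psi_\tau<b$ is at most $\hat\tau$. So the interval $(\Psi_{\hat\tau},b)$ contains no grid value of $\Psi$, and $b-\Psi_{\hat\tau}\le h_n$.

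(iii) The difference $Z_\tau-Z_{\tau_0}$ is an indicator up to a fixed sign. Hence
\[
\pi_0^2\|D_\tau-D_{\tau_0}\|^2\le\E\Big[\Big\{\frac{(1-g_0)^2}{g_0}+(1-g_0)\Big\}|\cE_{0,\tau}-\cE_{0,\tau_0}|\Big]\le\frac{\pi_0}\kappa|\Psi_\tau-\alpha|.
\]
Also, $|\sigma_\tau-\sigma_{\tau_0}|\le\|D_\tau-D_{\tau_0}\|$. Put $T=P_nD_{\tau_0}+z\sigma_{\tau_0}/\sqrt n$. Combine \eqref{eq:m}, \eqref{eq:efficient} and \eqref{eq:bern} with a union bound over the grid. With probability tending to one, $|T|\le Cm^{-1/2}$ and, for all $\tau\in\cT_n$,
\[
|\lambda(\tau)-\Psi_\tau-T|\le C|\Psi_\tau-\alpha|^{1/2}m^{-1/2}+o\{(m\log m)^{-1/2}\}.
\]
Put $y_\tau=\Psi_\tau-\alpha+T$. The first term on the right is at most $|y_\tau|/2+Cm^{-3/4}$. Thus
\[
|\lambda(\tau)-\alpha-y_\tau|\le|y_\tau|/2+e_n
\]
for a deterministic $e_n=o\{(m\log m)^{-1/2}\}$. So $\lambda(\tau)-\alpha$ has the sign of $y_\tau$ whenever $|y_\tau|>2e_n$. Arguing as in (ii), for large $n$,
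\[
\alpha-T-2e_n-h_n\le\Psi_{\hat\tau}\le\alpha-T+2e_n.
\]
It remains to check that $\sqrt n\,e_n=o(1+z)$. From $n\le Cmu$, we get $u\le\log m+\log(Cu)+\log(1/\delta)$. Hence $u\le C\{\log m+\log(1/\delta)\}$. Since $\log(1/\delta)\le C(1+z)^2$, it follows that $n/(m\log m)\le C(1+z)^2$.
\end{proof}

\subsection{Expansion and coverage (Theorems~\ref{thm:expansion} and~\ref{thm:coverage}, Corollary~\ref{cor:rate})}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
We intersect at most $Cn$ events, each of which fails with probability at most $4e^{-4u}$. For $m\ge C$, the total failure probability is at most $\delta/n$.

Since $J/72\ge4u$, Lemma~\ref{lem:median} and Condition~\ref{c:overlap} give
\[
\|\tilde g^{-v}-g_0\|\le C\varrho,\qquad\|\tilde\cE_\tau^{-v}-\cE_{0,\tau}\|\le C\varrho'
\]
for both $v$ and all $\tau\in\cT_n$. Condition on the data outside $I_v$, and put
\[
\Delta_v=\phi_\tau(\tilde g^{-v},\tilde\cE_\tau^{-v})-\phi_\tau(g_0,\cE_{0,\tau}).
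\]
Both propensity scores are at least $\kappa$. Therefore $|\Delta_v|\le C$ and $\|\Delta_v\|\le C(\varrho+\varrho')$. Conditioning on $X$ gives
\[
P\Delta_v=P\big\{(1-g_0/\tilde g^{-v})(\tilde\cE_\tau^{-v}-\cE_{0,\tau})\big\},
\]
so $|P\Delta_v|\le C\varrho\varrho'$.

Write $\Delta_i=\Delta_v(O_i)$ for $i\in I_v$. Apply \eqref{eq:bern} on each half, and use $\varrho,\varrho'\ge m^{-1/2}$. This gives
\[
\Big|\frac1n\sum_i\Delta_i\Big|\le C\varrho\varrho',\qquad\Big(\frac1n\sum_i\Delta_i^2\Big)^{1/2}\le C(\varrho+\varrho').
\]
Applying \eqref{eq:bern} to the full sample gives
\[
|\hat\pi-\pi_0|+|P_nD_\tau|+|(P_nD_\tau^2)^{1/2}-\sigma_\tau|\le Cm^{-1/2}.
\]
In particular, $\hat\pi\ge\pi_0/2$ when $m\ge C$. Now
\[
\hat\psi_\tau-\Psi_\tau-P_nD_\tau=\Big(\frac{\pi_0}{\hat\pi}-1\Big)P_nD_\tau+\frac1{n\hat\pi}\sum_i\Delta_i,
\]
which is at most $C\varrho\varrho'$ in absolute value. It follows that $|\hat\psi_\tau-\Psi_\tau|\le C(\varrho+\varrho')$.

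For the variance, note that
\[
\frac{\tilde\phi_{\tau,i}-(1-A_i)\hat\psi_\tau}{\hat\pi}-D_\tau(O_i)=\frac{\Delta_i-(1-A_i)(\hat\psi_\tau-\Psi_\tau)}{\hat\pi}+\Big(\frac{\pi_0}{\hat\pi}-1\Big)D_\tau(O_i).
\]
The triangle inequality for the empirical $L^2$ norm yields $|\hat\sigma_\tau-\sigma_\tau|\le C(\varrho+\varrho')$. Multiplying by $z/\sqrt n\le m^{-1/2}\le\min(\varrho,\varrho')$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Apply Lemma~\ref{lem:gauss} to $-D_\tau$ with $y=z+n^{-1/2}$. By \eqref{eq:m} and \eqref{eq:hazard}, for $m\ge C$,
\[
\Pr\{-P_nD_\tau>z\sigma_\tau/\sqrt n+C/m\}\le\delta\exp(-n^{-1/2}/3)\le\delta(1-2/n).
\]
Outside this event, and on the event of Theorem~\ref{thm:expansion},
\[
\lambda_t(\tau)-\Psi_\tau\ge t-C\varrho\varrho'-C/m.
\]
Since $\varrho\varrho'\ge1/m$, the right side is nonnegative once $t$ is a large enough multiple of $\varrho\varrho'$. The total failure probability is at most $\delta(1-2/n)+\delta/n$.
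\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For some $K\ge1$ and all large $m$, Condition~\ref{c:acc} holds with $\varrho=Km^{-\rho}$ and $\varrho'=Km^{-\rho'}$. Then $\varrho\varrho'=o(t)$ and $t=o\{(m\log m)^{-1/2}\}$. Efficiency follows from Theorem~\ref{thm:expansion}. Validity follows from Theorem~\ref{thm:coverage} and Lemma~\ref{lem:select}(i).
\end{proof}

\subsection{Audit and main result (Lemma~\ref{lem:audit} and Theorem~\ref{thm:main})}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
Define the population version of \eqref{eq:gain},
\[
V_d(f)=\max_{h\in\mathcal H_d}P\big[W\{2h(R-f)-h^2\}\big]=\err(f)^2-\min_{h\in\mathcal H_d}P\{W(f_0-f-h)^2\}.
\]
The $W$-weighted cell averages of $f_0-f$ lie in $[-1,1]$. By martingale convergence, $V_d(f)$ increases to $\err(f)^2$ as $d\to\infty$.

Conditionally on $I_1$, apply \eqref{eq:cells} on $I_2$ with $\xi=W(R-f)$ and $\xi=W$, for every audited fit $f$. There are at most $Cn^3$ such fits. This gives
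\begin{equation}\label{eq:Vdev}
|\hat V(f)-V_d(f)|\le Cm^{-1/4}\qquad\text{for all audited }f.
\end{equation}
Also apply \eqref{eq:cells} on the full sample, with $\xi$ equal to $\kappa-A$, $A$, $1-A$ and $A(1-Z_\tau)$ for $\tau\in\cT_n$. Below we use at most $Cn^2$ further events from Hoeffding's inequality, each failing with probability at most $e^{-J/72}$. The total failure probability is at most $Cn^3e^{-6u}+Cn^2e^{-4u}$, which is at most $\delta/n$ for $m\ge C$.

(a) Suppose that $r$ is obeyed. For each audited $l$ and $\tau$, Hoeffding's inequality shows that at most $J/4$ fits have error above $r(l)$. By \eqref{eq:Vdev}, all other fits satisfy $\hat V\le r(l)^2+m^{-1/5}$ when $m\ge C$. So $r$ is not refuted.

The overlap statistic is within $Cm^{-1/4}$ of
\begin{equation}\label{eq:overlap}
\sum_{B\in\Pi_d}\big[P\{(\kappa-g_0)\ind_B\}\big]_+.
\end{equation}
This is zero under Condition~\ref{c:overlap}, so overlap is then not refuted.

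(b) Suppose that $r$ is not tenable. Then there are a power of two $l$, and for the second learner a threshold $\tau\in\cT$, such that $\Pr\{\err(\hat f_l)>r(l)\}>1/3$. By monotone convergence, there are $d_0$ and $\zeta>0$ such that
\[
\Pr\{V_{d_0}(\hat f_l)>r(l)^2+\zeta\}>1/3.
\]
None of $l$, $\tau$, $d_0$ and $\zeta$ depends on $n$ or $\delta$. For all large $m$, we therefore have
\[
l\le m,\qquad\tau\in\cT_m\subseteq\cT_n,\qquad d\ge d_0,\qquad m^{-1/5}+Cm^{-1/4}<\zeta.
\]
By Hoeffding's inequality, more than $J/4$ of the fits of size $l$ satisfy $V_{d_0}>r(l)^2+\zeta$. By \eqref{eq:Vdev}, $r$ is refuted. The lists are finite, so a single $m_0$ serves for all their members.

If Condition~\ref{c:overlap} fails, then \eqref{eq:overlap} converges to $P(\kappa-g_0)_+>0$. So overlap is refuted for all large $m$.

(c) On its convex domain, $F$ is continuous and positively homogeneous. On each of its two pieces, its partial derivatives are bounded by $1/\eps$ in absolute value. So $F$ is $(1/\eps)$-Lipschitz for the $\ell^1$ norm.

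Let $\E_d$ denote conditional expectation given the cell of $X$, and put $w_\tau=g_0(1-\cE_{0,\tau})$. By \eqref{eq:cells} and homogeneity, the sum in $\lambda^{\FB}(\tau)$ is within $Cm^{-1/4}$ of
\[
P\,F\big(\E_dg_0,\ \E_d(1-g_0),\ \E_dw_\tau\big).
\]
The functions $w_\tau$ are monotone in $\tau$, so $P|w_\tau-w_{\tau'}|=|Pw_\tau-Pw_{\tau'}|$. They thus form a totally bounded subset of $L^1(P)$. Since $\E_d$ is a contraction, martingale convergence gives $\sup_\tau P|\E_dw_\tau-w_\tau|\to0$. Hence the last display converges, uniformly in $\tau$, to
\[
P\,F(g_0,1-g_0,w_\tau)=P\big[(1-\cE_{0,\tau})\min\{1-g_0,\,g_0/\eps\}\big].
\]
The minimum equals $1-g_0$ where $g_0\ge\eps$. So this limit lies between
\[
\pi_0\big[1-\Psi_\tau-\Pr\{g_0(X)<\eps\mid A=0\}\big]\qquad\text{and}\qquad\pi_0(1-\Psi_\tau).
\]
Together with $|\hat\pi-\pi_0|\le Cm^{-1/4}$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
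Let $\varrho$ be the smallest value $r(m)$ among the tenable $r\in\cR$, and define $\varrho'$ from $\cR'$ in the same way. These minima exist because the trivial envelope is tenable. They are deterministic and satisfy Condition~\ref{c:acc}. Let $\Omega$ be the event of Lemma~\ref{lem:audit}. For large $m$, part (b) of that lemma gives $\hat r\ge\varrho$ and $\hat r'\ge\varrho'$ on $\Omega$.

(a) Take $\eta=\eps$ in Lemma~\ref{lem:audit}. Then, for large $m$, $\lambda^{\FB}(\tau)\ge\Psi_\tau$ on $\Omega$ for all $\tau\in\cT_n$.

If Condition~\ref{c:overlap} fails, the fallback is used on $\Omega$. So $\Pr\{\lambda(\tau)<\Psi_\tau\}\le\delta/n$.

If Condition~\ref{c:overlap} holds, put $t_0=\Lambda_m\varrho\varrho'$. On $\Omega$, we have $\lambda\ge\min\{\lambda^{\FB},\lambda_{t_0}\}$. Since $\Lambda_m\to\infty$, Theorem~\ref{thm:coverage} applies to $t_0$ for large $m$, and
\[
\Pr\{\lambda(\tau)<\Psi_\tau\}\le\Pr(\Omega^c)+\Pr\{\lambda_{t_0}(\tau)<\Psi_\tau\}\le\frac\delta n+\delta\Big(1-\frac1n\Big)=\delta.
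\]
In both cases, the required lower bound on $m$ does not depend on $\alpha$ or $\delta$. Lemma~\ref{lem:select}(i) and the observation after \eqref{eq:m} give (a).

(b) Work on $\Omega$. If the fallback is used, Lemma~\ref{lem:audit}(c) bounds $\lambda-\Psi$, with $\eta>0$ arbitrary. Otherwise, Condition~\ref{c:overlap} holds and $\varrho\varrho'\le\hat r\hat r'\le\eps/\Lambda_m$. On the event of Theorem~\ref{thm:expansion}, we then have
\[
\max_{\tau\in\cT_n}\{\lambda(\tau)-\Psi_\tau\}\le\eps+C\eps/\Lambda_m+Cm^{-1/2}=\eps+o(1).
\]
Lemma~\ref{lem:select}(ii) gives (b).

(c) By Lemma~\ref{lem:audit}(a), on $\Omega$ overlap is not refuted, $\hat r\le r(m)$ and $\hat r'\le r'(m)$. So for large $m$ the fallback is not used. Condition~\ref{c:acc} holds with the numbers $r(m)$ and $r'(m)$. By Theorem~\ref{thm:expansion}, for large $m$ and with probability at least $1-2\delta/n$,
\begin{equation}\label{eq:final}
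\max_{\tau\in\cT_n}\Big|\lambda(\tau)-\Psi_\tau-P_nD_\tau-\frac{z\sigma_\tau}{\sqrt n}\Big|\le2\Lambda_m\,r(m)\,r'(m).
\end{equation}
On the same event, $|P_nD_\tau|+z\sigma_\tau/\sqrt n\le Cm^{-1/2}$. Lemma~\ref{lem:select}(ii) gives the bound on the slack.

If $r$ and $r'$ are pointwise smallest in their lists, then $\hat r=r(m)$ and $\hat r'=r'(m)$ on $\Omega$. Validity then follows as in (a), using only Lemma~\ref{lem:audit}(a) and Theorem~\ref{thm:coverage}. The constants in both depend on $P$ only through $\pi_0$.

(d) Under the stated rate, \eqref{eq:final} implies \eqref{eq:efficient}. Lemma~\ref{lem:select}(iii) then gives \eqref{eq:law}.
\end{proof}

\end{document}
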